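# What Is a Benign Score Worth? The Exact Trade-off Between Poisoned and Skipped Rounds in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering defense for federated learning (FL) must decide in every round which cluster to trust. Under random sampling, malicious clients sometimes outnumber honest ones, so G²uardFL ranks clusters using historical *benign scores*. We ask how much any use of history can achieve.

Suppose that a fraction $\beta<1/2$ of the clients is malicious, $m$ clients are sampled per round, and the clustering separates poisoned from honest updates. In a large population, rules without history accept poison at a rate of order at least $m^{-1/2}(2\sqrt{\beta(1-\beta)})^m$, and so do benign scores. We prove that the optimal rate is exactly $\frac12(2\beta)^m$ and that one bit per client attains it. Skipping a fraction $(2\beta)^m-2\beta^m$ of the rounds lowers the rate to $\beta^m$, the probability that no honest client is sampled. No smaller fraction suffices.

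We determine the exact trade-off between these points for every finite population. It remains asymptotically exact when the clustering misplaces a constant fraction of the sample. With the default parameters of G²uardFL, the long-run poison rate falls from $4.5\times10^{-2}$ for the largest-cluster rule to $4.6\times10^{-7}$, while 0.08% of rounds are skipped.

## 1. Introduction

A single accepted update can implant a backdoor in a federated model [3]. Defenses such as FLAME [2] therefore cluster the updates and keep the largest cluster. Yu et al. [1] observed that this fails under client sampling even when the clustering is correct, because the largest cluster may be malicious. Their defense, G²uardFL, adds a benign score to exploit the fact that malicious clients are a minority over time.

This raises a question that, to our knowledge, has not been asked: *given the clustering, how often must the server choose the wrong cluster, and what should it remember about each client?* The server never learns whether a choice was right. Malicious clients can behave well for long periods, and they can make honest clients look suspicious.

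**Table 1. Long-run rates under correct clustering, in the large-population limit.**

| Rule | History | Poisoned rounds | Skipped rounds |
|---|---|---|---|
| Any memoryless rule | none | $\Omega_\beta\big(m^{-1/2}(2\sqrt{\beta(1-\beta)})^m\big)$ | 0 |
| Benign scores [1] | one real per client | same lower bound | 0 |
| CANCEL (optimal) | one bit per client | $\frac12(2\beta)^m$ | 0 |
| CONVICT (optimal) | a graph | $\beta^m$ | $(2\beta)^m-2\beta^m$ |

**Deficiencies of Existing Defenses.** Existing theory either samples enough clients to avoid malicious majorities [4], or limits the influence of poisoned updates while admitting them [5, 6]. Reputation schemes [1, 7] aim to exclude such updates, but there has been no optimum to compare them with.

**Our Key Idea.** The server should record who was separated from whom, without guessing who was right. A separation proves that one of two clients is malicious. Disjoint separations use up the attacker's budget, which confines lasting ambiguity to a small family of samples.

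**Our Contributions.**

- We determine the exact minimax trade-off between poisoned and skipped rounds, and attain it in polynomial time (Theorems 1 and 2).
- We extend the trade-off to imperfect clustering, up to the threshold at which cluster selection becomes impossible (Theorem 3).
- We show that benign scores give no exponential gain over memoryless rules in large populations (Proposition 1).

## 2. Background

### 2.1 Client Sampling

There are $M$ clients. In round $r=1,\dots,R$, the server receives updates from a uniformly random $m$-subset $S_r$, drawn independently of the past. It partitions $S_r$ into clusters and aggregates one of them.

### 2.2 Benign Scores

G²uardFL selects the cluster $C$ that maximizes $\kappa_3|C|/m$ plus the mean score in $C$, where $\kappa_3>0$ is fixed. It adjusts the scores of some sampled clients and then applies $\tanh$ to every client's score [1, Section 5.3 and Algorithm 1].

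## 3. Threat Model and Design Goals

### 3.1 Threat Model

**Attacker Knowledge and Abilities.** Before training, the attacker chooses a set $B$ of $K$ malicious clients. Write $\beta=K/M$. A smaller set can be padded with clients that behave honestly.

In round $r$, the attacker sees $S_r$ and the entire past. It chooses the partition of $S_r$ and a *clean cluster* $C_r$, which is one of the clusters or the empty set. The only restriction is

$$|S_r\setminus(B\cup C_r)|\le \ell. \tag{1}$$

Thus at most $\ell$ honest clients are misplaced, and $\ell=0$ means correct clustering. Malicious clients may join the clean cluster or form any number of other clusters.

For example, suppose that honest updates in a round are within distance $\Delta$ of each other. Clustering by connected components at threshold $\Delta$ gives $\ell=0$. Every update in the honest component is then within $(m-1)\Delta$ of an honest update.

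**Defender Knowledge and Abilities.** The server knows $M,K,m,\ell$. It sees client identities and the partition, but never $B$ or $C_r$. A *rule* accepts one cluster or skips the round, possibly at random. A round is *poisoned* if a cluster other than $C_r$ is accepted.

### 3.2 Design Goals

Let $\mathrm{Pois}_R$ and $\mathrm{Skip}_R$ be the expected numbers of poisoned and skipped rounds. The *poison rate* of a rule is

$$\limsup_{R\to\infty}\ \sup_{\text{attackers}}\mathrm{Pois}_R/R,$$

and its *skip rate* is defined in the same way. We seek $V(s)$, the infimum of the poison rate over rules with skip rate at most $s$.

For a fixed set $W$ of $n$ clients, put

$$p(n)=\Pr\big(|S_r\setminus W|\le2\ell\big).$$

When $\ell=0$, we have $p(n)=\binom nm/\binom Mm$.

## 4. Overview

**Motivation.** The attacker can choose $K$ honest victims and attack only when the sample consists of victims and malicious clients. The server then cannot tell the two groups apart. Our rules show that, in the long run, this attack determines the trade-off.

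**Pair Cancellation.** If two trusted clients are separated, both lose their trust. At most $K$ honest clients are ever affected.

**Conviction.** A client is excluded when its honesty would require too many other clients to be malicious. The server skips rounds in which the remaining clients disagree. An extremal graph lemma bounds how often this can happen.

**Candidate Sampling.** Under imperfect clustering, one separation proves nothing. The server instead consults several possible malicious sets that explain the history and differ substantially from each other.

## 5. Detailed Algorithms

### 5.1 Pair Cancellation

CANCEL starts with every client unmarked and does not need to know $K$. In each round it applies the first case that holds.

1. If two unmarked sampled clients lie in different clusters, it marks one such pair. It accepts the cluster of a uniformly random member of that pair.
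2. If some sampled client is unmarked, it accepts that client's cluster.
3. Otherwise, it accepts the cluster of a uniformly random sampled client.

### 5.2 Conviction

CONVICT maintains a convicted set $D$, initially empty, and a graph $G$ on the other clients, initially edgeless. Let $\nu$ denote maximum matching size, and let $N[v]$ consist of $v$ and its neighbors. Each round has three steps.

1. Add an edge between any two unconvicted sampled clients in different clusters.
2. While some vertex $v$ satisfies
$$\deg(v)+\nu(G-N[v])>K-|D|, \tag{2}$$
add $v$ to $D$ and delete it from $G$.
3. If $S_r\setminus D$ is nonempty and lies in one cluster, accept that cluster. Otherwise, skip.

### 5.3 Candidate Sampling

A *candidate* is a set $A$ of $K$ clients. A cluster $C$ *explains* the round for $A$ if $|S_r\setminus(A\cup C)|\le\ell$. If one exists, fix one and call it $C(A)$. Otherwise, $A$ is *refuted*. A tuple of candidates *survives* if none of its members was refuted in an earlier round. By (1), $B$ always survives.

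Two candidates are *far* if they share at most $K/2$ clients. All draws below use fresh randomness.

**PAIR.** This rule has a parameter $\lambda\in[0,1]$. It draws a uniformly random surviving far pair $(A_1,A_2)$. If none exists, it draws a uniformly random surviving $A_1$ and sets $A_2=A_1$.

If a drawn candidate is refuted in the current round, it accepts any cluster. If $C(A_1)=C(A_2)$, it accepts that cluster. Otherwise, it skips with probability $\lambda$ and accepts each of the two clusters with probability $(1-\lambda)/2$.

**PANEL.** Set

$$t=2\ell+1,\qquad \delta=\Big(\frac{\beta t}{4m}\Big)^t,\qquad L=1+\lfloor4^t/\delta\rfloor.$$

Let $Q(A_1,\dots,A_j)$ be the family of $t$-sets of clients that meet every $A_i$. A tuple is *progressive* if each $A_i$ with $i\ge2$ is disjoint from more than $\delta\binom{M-K}{t}$ members of $Q(A_1,\dots,A_{i-1})$.

PANEL draws uniformly among the longest surviving progressive tuples. If no member is refuted and all the clusters $C(A_i)$ agree, it accepts that cluster. Otherwise, it skips.

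## 6. Optimality Analysis

**Assumption 1.** Throughout, $2\le m\le K<M/2$.

**Theorem 1 (Lower bounds).** Let $p_0=\binom Km/\binom Mm$. For every $\ell$, every rule and every $R$, each of the following is forced by some attacker:

$$\mathrm{Pois}_R+\tfrac12\mathrm{Skip}_R\ge\tfrac12R\,p(2K),\qquad \mathrm{Pois}_R+p_0\,\mathrm{Skip}_R\ge Rp_0.$$

This holds even if the server makes all its decisions after round $R$.

**Theorem 2 (Exact trade-off).** Let $\ell=0$ and $s^\star=p(2K)-2p(K)$.

(a) CANCEL never skips, and against every attacker
$$\mathrm{Pois}_R\le\tfrac12R\,p(2K)+\tfrac12K.$$

(b) CONVICT is poisoned only in rounds with no honest client. Against every attacker,
$$\mathrm{Pois}_R\le R\,p(K),\qquad \mathrm{Skip}_R\le Rs^\star+K(K+1).$$

(c) For $0\le s\le s^\star$,
$$\boxed{V(s)=\frac12\left(\binom{2K}{m}\Big/\binom Mm-s\right).}$$
For $s^\star\le s\le1$, we have $(1-s)p(K)\le V(s)\le(1-s)p(K)/(1-s^\star)$.

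Thus two skipped rounds prevent one poisoned round until the skip rate reaches $s^\star$. Beyond that point, skipping at random is optimal up to the factor $1/(1-s^\star)$.

**Theorem 3 (Imperfect clustering).** Suppose that $2\ell\le(1-2\beta-\eta)m$ for some $\eta>0$. Put $\zeta=2\exp(-\beta^2\eta^2m/8)$ and $\Lambda=\ln\binom MK$.

(a) Against every attacker, PAIR satisfies
$$\mathrm{Pois}_R\le R\Big(\frac{1-\lambda}{2}+\zeta\Big)p(2K)+2+3\Lambda,\qquad \mathrm{Skip}_R\le R\lambda\,p(2K).$$
Consequently, for $0\le s\le p(2K)$,
$$0\le V(s)-\tfrac12\big(p(2K)-s\big)\le\zeta\,p(2K).$$

(b) If also $m\le K/2$, then against every attacker PANEL satisfies
$$\mathrm{Pois}_R\le2R\,p(K),\qquad \mathrm{Skip}_R\le R(1+L\zeta)p(2K)+L+L^2\Lambda.$$

The threshold on $\ell$ is sharp. If $2\ell\ge(1-2\beta+\eta)m$, then $p(2K)\ge1-\exp(-2\eta^2m)$ by Hoeffding's inequality [18]. By Theorem 1, a rule that never skips is then poisoned in at least a fraction $\frac12-o(1)$ of the rounds.

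For fixed $\beta,\eta$ and $\ell=o(m)$, we have $L=\exp(o(m))$, so $L\zeta\to0$. Also, $p(K)\le\binom m{2\ell}\beta^{m-2\ell}=\beta^{m-o(m)}$. The exponential gain from skipping therefore survives misplacement.

**Proposition 1 (Existing rules).** Let $\ell=0$.

(a) If a rule uses only the current round and fresh randomness, some attacker forces
$$\mathrm{Pois}_R+\tfrac12\mathrm{Skip}_R\ge\tfrac12R\Pr\big(|S_r\cap B|=\lceil m/2\rceil\big).$$

(b) The rule of Section 2.2 has poison rate at least $\Pr(|S_r\cap B|>m/2)-c/M$, where $c$ depends only on $m$ and $\kappa_3$.

Letting $M\to\infty$ with $\beta$ fixed and applying Stirling's formula gives the first two rows of Table 1. The quadratic term in Theorem 2(b) is also necessary.

**Proposition 2.** Fix $m$ and $K$, let $M\to\infty$, and take $R=\lceil M^{m-1/2}\rceil$, so that $Rs^\star\to0$. Any rule that is never poisoned while an honest client is sampled can be forced to have $\mathrm{Skip}_R\ge\binom{K-m+3}{2}-o(1)$.

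The proofs are in Appendices A to D.

## 7. Numerical Evaluation

Table 2 evaluates the formulas at the default parameters of [1], namely $M=200$, $K=50$ and $m=10$, with $\ell=0$. These are calculations in our model, not training experiments.

**Table 2. Long-run rates.**

| Rule | Poison rate | Skip rate |
|---|---|---|
| Largest cluster, random ties | $4.5\times10^{-2}$ | 0 |
| Any memoryless rule | $\ge2.7\times10^{-2}$ | 0 |
| CANCEL | $3.9\times10^{-4}$ | 0 |
| CONVICT | $4.6\times10^{-7}$ | $7.7\times10^{-4}$ |

The additive terms dominate over the 600 rounds used in [1]. For such a horizon, CANCEL can skip its case-1 rounds, which removes its additive poison term. It then skips at most 50 rounds and accepts at most 0.24 poisoned rounds in expectation. The largest-cluster rule can be made to accept about 27.

## 8. Discussion

**Sample size.** With CONVICT, the probability of any poisoned round is at most $R\beta^m$, and the skip rate is at most $(2\beta)^m$. Failure probability $\alpha$ and skip rate $s$ are therefore achieved by

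$$m\ge\max\left\{\frac{\ln(R/\alpha)}{\ln(1/\beta)},\ \frac{\ln(1/s)}{\ln(1/(2\beta))}\right\}.$$

Unless all clients are sampled, the honest-majority condition of [4] requires $m\ge\ln(R/\alpha)/\mathrm{KL}(\frac12\|\beta)$. At $\beta=1/4$, the coefficient of $\ln R$ falls from 6.95 to 0.72. As $\beta\to1/2$, theirs diverges and ours stays below 1.45. This gain uses (1), which [4] does not assume.

**Revising earlier decisions.** Theorem 1 holds with hindsight. Withdrawing or replacing clusters accepted earlier cannot improve the trade-off.

**Limitations.** We do not address poison hidden inside the clean cluster. The lower bounds do not cover a server that can identify the clean cluster from the contents of the updates. CANCEL and CONVICT run in polynomial time, but PAIR and PANEL enumerate candidates. An efficient optimal rule for $\ell>0$ remains open.

## 9. Related Work

**Defenses under Client Sampling.** Allouah et al. [4] analyze the sample size that ensures honest majorities. Malinovsky et al. [5] tolerate malicious majorities by clipping, and Otsuka et al. [6] by caching momentum. These works bound optimization error. Kane et al. [8] use history for online robust mean estimation, with every source reporting in every round. None of them determines how often poison must be accepted.

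**Fault Identification.** Our mechanisms have classical origins. Cancelling conflicting pairs comes from majority voting [9] and player elimination [10]. Accumulating conflicts comes from fault diagnosis [12] and dispute control [11], and agreement graphs have been used in training with redundant computation [13]. Test (2) combines the degree test of dispute control with the matching bound for vertex cover.

In our model, the direct analyses of player elimination and dispute control give poison rate $p(2K)$ and skip rate $\frac m2p(2K)$, respectively. The exact values, the extremal lemma behind them and the extension to misplacement are our contributions.

The two-coalition argument in Theorem 1 is a standard device in Byzantine estimation and optimization [14, 15]. Drawing a random consistent hypothesis follows Maass [16]. Abstaining when consistent hypotheses disagree follows selective classification [17].

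## 10. Conclusion

For cluster selection under random sampling, history improves the base of the poison rate from $2\sqrt{\beta(1-\beta)}$ to $2\beta$. Exponentially rare skipping improves it to $\beta$. Both improvements are optimal, and under correct clustering both are attained by recording which clients have disagreed.

## Appendix A. Proof of Theorem 1

Fix disjoint $K$-sets $B_0,B_1$, and let $B=B_b$ for a uniform bit $b$. Call a round *ambiguous* if $|S_r\setminus(B_0\cup B_1)|\le2\ell$. This has probability $p(2K)$.

In an ambiguous round, split the sampled clients outside $B_0\cup B_1$ into sets $N_0,N_1$ of size at most $\ell$, by a fixed procedure. Put $T_i=(S_r\cap B_i)\cup N_i$. Present the nonempty sets among $T_0,T_1$ as the clusters, and set $C_r=T_{1-b}$. Condition (1) holds because $S_r\setminus(B\cup C_r)=N_b$. In every other round, present the single clean cluster $S_r$.

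The whole observed sequence is independent of $b$. A cluster accepted in an ambiguous round is therefore wrong with probability $1/2$. Each ambiguous round contributes $1/2$ to $\mathrm{Pois}_R+\frac12\mathrm{Skip}_R$, whatever the server does. This proves the first bound on average over $b$, and hence for some $b$.

For the second bound, choose $B$ uniformly and always present one cluster. Set $C_r=\emptyset$ if $S_r\subseteq B$, and $C_r=S_r$ otherwise. The observations are independent of $B$, so every accepted round is poisoned with probability $p_0$. Averaging over $B$ proves the claim. ∎

## Appendix B. Proof of Theorem 2

Here $\ell=0$, so two honest clients are never separated. The sequence $p(n)=\binom nm/\binom Mm$ is convex and $p(0)=0$. Hence $p(n)/n$ is nondecreasing.

Call a graph *$k$-settled* if $\deg(v)+\nu(G-N[v])\le k$ for every vertex $v$. Call a vertex set a *join* if it splits into two nonempty parts with every cross pair adjacent. We use the following lemma, proved in B.4.

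**Lemma 1.** For $j\ge1$, a $k$-settled graph has at most $f_k(j)=\binom{2k}{j}-2\binom kj$ joins of size $j$.

The complete bipartite graph with $k$ vertices on each side attains this bound.

### B.1 Proof of Part (a)

The marked pairs are disjoint and each contains a malicious client, so case 1 occurs at most $K$ times. Following an honest client is always correct. A case-1 round is thus poisoned with probability at most half the number of malicious clients in its pair. These rounds contribute at most $K/2$ in total.

Now condition on the past. Let the marked set $Z$ contain $h$ honest and $a$ malicious clients, so that $h\le a\le K$.

Poisoning in case 2 requires $S_r\subseteq B\cup Z$ and $S_r\not\subseteq Z$. This has probability $p(K+h)-p(a+h)$. Case 3 has probability $p(a+h)$, and the client followed in it is uniform on $Z$. For $h>0$, the probability of poisoning in these two cases is therefore at most

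$$p(K+h)-\frac{h}{a+h}\,p(a+h)\le p(K+h)-\tfrac12p(2h)\le\tfrac12p(2K).$$

The first inequality uses monotonicity of $p(n)/n$, and the second uses convexity. For $h=0$, the probability is at most $p(K)\le p(2K)/2$. Summing over rounds proves (a).

### B.2 Proof of Part (b)

We first show by induction that $D\subseteq B$. Every edge has a malicious endpoint. If $v$ is honest, all its neighbors are malicious, and each edge of a matching in $G-N[v]$ contains a further malicious client. Only $K-|D|$ malicious clients remain in $G$, so $v$ cannot satisfy (2).

An honest sampled client thus belongs to $S_r\setminus D$. If there is one, any accepted cluster is clean. This proves the poison bound.

At the end of every round, $G$ is $(K-|D|)$-settled. Skipped rounds are of three kinds.

*Someone is convicted.* There are at most $K$ such rounds.

*Nobody is convicted, but an edge is added.* Charge the round to a malicious endpoint $v$ of a new edge. Consider the last round, up to $R$, at whose end $v$ is unconvicted. Every edge charged to $v$ is then either present or leads to a member of $D$. There are at most $(K-|D|)+|D|=K$ such edges. Hence there are at most $K^2$ rounds of this kind.

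*The state does not change.* Then $S_r\setminus D$ is empty or is a join in the graph held before the round. Put $d=|D|$ and $k=K-d$. By Lemma 1 and Vandermonde's identity, the number of such samples is at most

$$\binom dm+\sum_{j\ge1}\binom d{m-j}f_k(j)=\binom{2K-d}{m}+2\binom dm-2\binom Km.$$

The function $d\mapsto\binom{2K-d}{m}+2\binom dm$ is convex on $\{0,\dots,K\}$. At $d=0$ it equals $\binom{2K}{m}$. At $d=K$ it equals

$$3\binom Km\le2^m\binom Km\le\binom{2K}{m}.$$

Given the past, a round of the third kind therefore has probability at most $s^\star$. Adding the three contributions proves (b).

### B.3 Proof of Part (c)

The lower bounds follow from Theorem 1.

For $s\le s^\star$, run both rules on every round. Using a fresh coin, follow CONVICT with probability $s/s^\star$ and CANCEL otherwise. The states of both rules depend only on the observed partitions, so (a) and (b) still apply. The skip rate is at most $s$, and the poison rate is at most

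$$\frac{s}{s^\star}p(K)+\Big(1-\frac{s}{s^\star}\Big)\frac{p(2K)}2=\frac{p(2K)-s}{2}.$$

For $s\ge s^\star$, follow CONVICT with probability $(1-s)/(1-s^\star)$ and skip otherwise. ∎

### B.4 Proof of Lemma 1

We use induction on $k$. An edgeless graph has no joins, which covers $k=0$. Otherwise, choose an edge $uv$.

The graph $G'=G-u-v$ is $(k-1)$-settled. To see this, take a vertex $w$ of $G'$. If $w$ is adjacent to $u$ or $v$, its degree drops and its matching term does not increase. If not, the edge $uv$ extends every matching of $G'-N[w]$ to a larger matching of $G-N[w]$. By induction, at most

$$\binom{2k-2}{j}-2\binom{k-1}{j}$$

joins of size $j$ avoid both $u$ and $v$.

All degrees in $G$ are at most $k$. In a join containing $u$, the part opposite $u$ is a nonempty set $T$ of neighbors of $u$. The remaining vertices are neighbors, other than $u$, of the first vertex of $T$. The number of such joins is at most

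$$\sum_{i\ge1}\binom ki\binom{k-1}{j-1-i}=\binom{2k-1}{j-1}-\binom{k-1}{j-1}.$$

For joins containing $v$ but not $u$, the opposite part is chosen from at most $k-1$ neighbors. The same count gives at most

$$\binom{2k-2}{j-1}-\binom{k-1}{j-1}.$$

By Pascal's identity, the three bounds sum to $f_k(j)$. ∎

## Appendix C. Proof of Theorem 3

Let $E(A,A')$ be the event $|S_r\setminus(A\cup A')|\le2\ell$. For fixed candidates, its probability is at most $p(2K)$.

If different clusters explain a round for $A$ and $A'$, then $E(A,A')$ holds. Indeed, each sampled client outside $A\cup A'$ misses at least one of the two clusters, and at most $\ell$ such clients miss each. The same argument applies to $B$ and $C_r$, including when $C_r$ is empty.

We use two lemmas, proved in C.3 and C.4.

**Lemma 2.** If $|U|,|U'|\le2K$ and $|U\cap U'|\le3K/2$, then
$$\Pr\big(|S_r\setminus U|\le2\ell,\ |S_r\setminus U'|\le2\ell\big)\le\zeta\,p(2K).$$

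**Lemma 3.** Fix nonempty lists $\mathcal L_1,\mathcal L_2,\dots$ of candidate tuples. Suppose that each round a rule chooses a list using the past and draws uniformly among its surviving tuples. The expected number of rounds in which a drawn candidate is refuted is at most $\sum_i(1+\ln|\mathcal L_i|)$.

Lemma 2 has two consequences. If $A_1,A_2$ are far, then for every candidate $A$,

$$\Pr\big(E(A,A_1)\cap E(A,A_2)\big)\le\zeta\,p(2K). \tag{3}$$

This follows by taking $U=A\cup A_1$ and $U'=A\cup A_2$. If $A_1,A_2$ are not far, taking $U=U'=A_1\cup A_2$ gives

$$\Pr\big(E(A_1,A_2)\big)\le\zeta\,p(2K). \tag{4}$$

Below we condition on the past and on the drawn tuple. The sample $S_r$ remains uniform.

### C.1 Proof of Part (a)

Apply Lemma 3 to the lists of far pairs and of single candidates. Refutations contribute at most $2+3\Lambda$ poisoned rounds. Consider rounds without refutation.

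Suppose a far pair is drawn. By (3), the probability that neither $C(A_1)$ nor $C(A_2)$ is clean is at most $\zeta p(2K)$. Any other poisoning requires the two clusters to differ and the wrong one to be accepted. This has probability at most $\frac{1-\lambda}{2}p(2K)$. Skipping has probability at most $\lambda p(2K)$.

If no far pair survives, then $B$ and $A_1$ are not far. The rule does not skip, and (4) bounds its poison probability by $\zeta p(2K)$.

Taking $\lambda=s/p(2K)$ and using Theorem 1 gives the bounds on $V(s)$.

### C.2 Proof of Part (b)

**Skipped rounds.** Since $t\le m\le K/2$, we have $M-K-t\ge M/4$, and so $\binom Mt\le4^t\binom{M-K}{t}$. Each extension of a progressive tuple removes more than $\delta\binom{M-K}{t}$ sets from $Q$. Its length is therefore at most $L$. Lemma 3, with one list per length, bounds the expected number of refutation rounds by $L+L^2\Lambda$.

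Suppose the drawn tuple contains a far pair $A_a,A_b$. Any disagreement implies either $E(A_a,A_b)$, or $E(A_i,A_a)\cap E(A_i,A_b)$ for some $i$. By (3), this has probability at most $(1+L\zeta)p(2K)$. If the tuple contains no far pair, disagreement implies $E(A_1,A_i)$ for some $i$, and (4) gives the bound $L\zeta p(2K)$.

**Poisoned rounds.** Let $Q$ be the family of the drawn tuple. The candidate $B$ survives, and the tuple has maximum length. Hence at most a fraction $\delta$ of the $t$-sets of honest clients belong to $Q$.

Poisoning implies $E(B,A_i)$ for every $i$. Every $t$-subset of $S_r\setminus B$ then meets every $A_i$, and so belongs to $Q$.

We use Lovász's form of the Kruskal–Katona theorem [19]: a family of $\binom xh$ sets of size $h$, with real $x\ge h\ge t$, has at least $\binom xt$ distinct subsets of size $t$. Apply it to the honest $h$-sets all of whose $t$-subsets lie in $Q$, if there are any. Put $N=M-K$, so that $x\le N$. The ratios $(x-i)/(N-i)$ are nonincreasing in $i$, and therefore

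$$\binom xh\Big/\binom Nh\le\left(\binom xt\Big/\binom Nt\right)^{h/t}\le\delta^{h/t}.$$

Let $q_h=\Pr(|S_r\setminus B|=h)$ and $\rho=2m/(\beta t)\ge1$. Then $\delta^{1/t}=1/(2\rho)$. For $2\ell\le h<m$,

$$\frac{q_{h+1}}{q_h}=\frac{(M-K-h)(m-h)}{(h+1)(K-m+h+1)}\le\rho.$$

Given its size, $S_r\setminus B$ is a uniform subset of the honest clients. The poison probability is thus at most

$$p(K)+\sum_{h\ge t}q_h(2\rho)^{-h}\le p(K)+q_{2\ell}\sum_{h\ge1}2^{-h}\le2p(K).\qquad∎$$

### C.3 Proof of Lemma 2

Put $n=M-2K$ and $\theta=n/M$, so that $2\ell\le(\theta-\eta)m$. Choose $n$-sets $X\subseteq U^c$ and $Y\subseteq U'^c$ with $|X\cup Y|$ as large as possible.

Either $X$ and $Y$ are disjoint, or $X\cup Y=U^c\cup U'^c$. Otherwise, exchanging a shared element for an unused one would enlarge the union. Since $|U^c\cup U'^c|\ge n+K/2$, both cases give

$$\varphi:=|Y\setminus X|/n\ge\beta/2.$$

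Let $J=|S_r\cap X|$ and $J'=|S_r\cap Y|$. We have $\Pr(J\le2\ell)=p(2K)$, so it suffices to show $\Pr(J'\le2\ell\mid J\le2\ell)\le\zeta$.

For $1\le j\le2\ell$, the inequalities $j\le(\theta-\eta)m$ and $m-j\ge(1-\theta)m$ give

$$\frac{\Pr(J=j-1)}{\Pr(J=j)}=\frac{j}{m-j+1}\cdot\frac{2K-m+j}{n-j+1}\le\frac{\theta-\eta}{1-\theta}\cdot\frac{1-\theta}{\theta}\le1-\eta.$$

With $a=\varphi\eta m/2$, it follows that

$$\Pr(J<2\ell-a\mid J\le2\ell)\le\exp(-\eta a).$$

Now condition on $J=j$, where $2\ell-a\le j\le2\ell$. Then $J'$ is a sum of two independent hypergeometric variables with $m$ draws in total. Its mean is

$$(1-\varphi)j+\frac{(m-j)\varphi n}{2K}\ge(1-\varphi)j+\varphi\theta m\ge2\ell+a.$$

A hypergeometric variable $H$ with $u$ draws satisfies $\mathbb E\exp(z(H-\mathbb EH))\le\exp(z^2u/8)$ for all real $z$ [18, Theorem 4 and Hoeffding's lemma]. Hence

$$\Pr(J'\le2\ell\mid J=j)\le\exp(-2a^2/m).$$

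Both $\exp(-\eta a)$ and $\exp(-2a^2/m)$ are at most $\zeta/2$. ∎

### C.4 Proof of Lemma 3

Suppose that the chosen list has $N$ survivors before a round and $N'$ after it. Given the past, the draw is independent of the current sample and partition. Its conditional probability of refutation is therefore

$$\frac{N-N'}{N}\le\sum_{N'<j\le N}\frac1j.$$

Survivor counts never increase. These sums total at most $1+\ln|\mathcal L_i|$ for list $\mathcal L_i$. ∎

## Appendix D. Proofs of the Propositions

### D.1 Proof of Proposition 1

(a) Choose $B$ uniformly. When exactly $\lceil m/2\rceil$ sampled clients are malicious, let the honest ones form the clean cluster. Put a uniformly random set of $\lfloor m/2\rfloor$ sampled malicious clients in a second cluster, and any remaining client in a singleton. In other rounds, present one clean cluster.

By symmetry, given only the current partition of an attacked round, all clusters of size $\lfloor m/2\rfloor$ are equally likely to be clean. There are at least two of them. Each attacked round thus contributes at least $1/2$ to $\mathrm{Pois}_R+\frac12\mathrm{Skip}_R$.

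(b) The iterates of $\tanh$ converge to zero uniformly on $\mathbb R$. Choose $n$ so that $n$ iterations bring every score below $\kappa_3/(2m)$ in absolute value.

For $r>n$, the probability that some member of $S_r$ appeared in the previous $n$ rounds is at most $nm^2/M$. Outside this event, any two cluster means differ by less than $\kappa_3/m$, so a strictly larger cluster wins. An attacker who always places its sampled clients in one separate poisoned cluster achieves the claimed rate with $c=nm^2$. ∎

### D.2 Proof of Proposition 2

The attacker uses its clients $b_1,\dots,b_{K-m+2}$ in turn. Client $b_i$ first waits to be sampled with $m-1$ honest clients. It separates itself from them, and they become its *opponents*. It then repeatedly waits for a sample consisting of itself, $m-2$ opponents and one new honest client, and separates itself again. It stops on reaching $K-i+1$ opponents. All other rounds have one clean cluster.

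The total number of attacks is

$$\sum_{i=1}^{K-m+2}(K-i-m+3)=\binom{K-m+3}{2}.$$

Each wait has expectation $O(M^{m-1})$, so all attacks finish within $R$ rounds with probability $1-o(1)$.

During an attack by $b_i$, consider a candidate that contains $b_1,\dots,b_{i-1}$ and the current opponents of $b_i$, but not $b_i$. An attacker controlling this candidate produces the same history with positive probability, with $\{b_i\}$ as the current clean cluster.

Each of the two clusters is therefore wrong in some possible execution in which an honest client is sampled. The rule must skip every attack. ∎
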